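\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vs}{\varsigma}
\newcommand{\bvs}{\bar{\varsigma}}
\newcommand{\bx}{\bar{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Triality theory by two inequalities]{Canonical Duality-Triality Theory
by Two Inequalities: A Short Proof for Sums of Exponentials and Quartic
Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the triality theorem of Morales-Silva and Gao. Its
local statements all come from two inequalities between the primal and dual
functions, without eigenvalues or matrix decompositions. The subspaces of the
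double-min duality are obtained in closed form, and nondegeneracy is needed
only for the double-min duality in unequal dimensions. An example shows that
the uniqueness statement needs a proviso at singular dual points.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

We are concerned with the global and local extrema in the problem
\[
(\mathcal P):\quad \operatorname{ext}\Big\{\Pi(x)=W(x)+\tfrac12x^TAx-f^Tx
\;\Big|\; x\in\R^n\Big\},
\]
\[
W(x)=\sum_{i=1}^m\exp\big(\tfrac12x^TB_ix-\alpha_i\big)
+\sum_{j=1}^p\frac{b_j}{2}\big(\tfrac12x^TC_jx-\theta_j\big)^2 .
\]
Here $f\in\R^n$, $\alpha_i,\theta_j\in\R$, $b_j>0$, and all matrices are
symmetric. Moreover $B_i,C_j\succeq0$, and some nonnegative combination of the
$B_i$ and $C_j$ is positive definite. Such functions occur as discretized
elastic energies and as least squares errors in sensor localization
\cite{MG,RG}.

Canonical duality attaches to $\Pi$ a dual function $\Pi^d$ of $m+p$ variables.
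The triality theory compares the types of corresponding stationary points of
the two functions. Its global part goes back to Gao and Strang \cite{GS}, and
its two local parts, the double-max and double-min dualities, to Gao
\cite{G97}. The double-min duality fails without further conditions
\cite{G03,SVZ}. Gao and Wu showed that it holds when the two dimensions agree,
and on a suitable subspace otherwise \cite{GW1,GW2}. For $(\mathcal P)$ this is
the main theorem of Morales-Silva and Gao \cite[Theorem 2]{MG}. Related classes
of functions are treated in \cite{CG,JG}.

The existing proofs compare the two Hessians by matrix analysis. In \cite{MG}
the tools are simultaneous diagonalization, the singular value decomposition,
order reversal under inversion, and a block matrix lemma from \cite{GW1}. In
\cite{GW2} the first two are combined with the Sherman--Morrison--Woodbury
formula. Z\u{a}linescu's later treatment of a more general problem rests on a
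comparison of the eigenvalues of two operators $KK^*$ and $K^*K$
\cite[Sections 4 and 5]{Z}.

The purpose of this paper is to dispense with these tools. If $X$ and $S$ are
the natural maps between dual and primal variables, then near the stationary
points covered by the local statements
\[
\Pi^d\le\Pi\circ X,\qquad \Pi\le\Pi^d\circ S .
\]
Inequalities of this kind are familiar from Toland's duality \cite{T} and from
the d.c.\ algorithm \cite{PL}; see \cite{Zh} for recent work on critical points
in that setting. They give the double-max duality at once, which is in
substance the exchange of two maxima noted by Ruan and Gao
\cite[Remark 1]{RG}. What we add is that they also give the double-min duality,
which is the laborious part of the earlier proofs. Differentiating them twice
produces the required subspaces, and comparing dimensions produces the saddle
points. Only the chain rule and the second derivative test are involved.

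The theorem of \cite{MG} needs one correction. It allows a certain matrix
$G(\bvs)$ to be singular, a case that its proof does not cover, and there the
global minimizer can fail to be unique. We give a counterexample and prove the
statement under the missing proviso. Every other assertion is proved as stated
or under weaker hypotheses.

\section{Canonical Dual Problem and Analytical Solutions}

The material of this section is standard \cite{G03,MG,Z}. Put $r=m+p$. List
$B_1,\dots,B_m,C_1,\dots,C_p$ as $M_1,\dots,M_r$, and let
$c=(\alpha,\theta)\in\R^r$. Dual variables are written
$\vs=(\tau,\sigma)\in(0,\infty)^m\times\R^p$. Define
\[
\Lambda(x)=\big(\tfrac12x^TM_kx-c_k\big)_{k=1}^r,\qquad
G(\vs)=A+\sum_{k=1}^r\vs_kM_k,
\]
\[
V(\epsilon,\gamma)=\sum_i\exp\epsilon_i+\sum_j\frac{b_j\gamma_j^2}{2},\qquad
V^c(\vs)=\sum_i(\tau_i\ln\tau_i-\tau_i)+\sum_j\frac{\sigma_j^2}{2b_j}.
\]
Then $W=V\circ\Lambda$, the function $V^c$ is the Legendre conjugate of $V$,
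and $\nabla V^c$ is the inverse of $\nabla V$. The total complementary function
is
\begin{align*}
\Xi(x,\vs)&=\Lambda(x)^T\vs-V^c(\vs)+\tfrac12x^TAx-f^Tx\\
&=\tfrac12x^TG(\vs)x-f^Tx-c^T\vs-V^c(\vs).
\end{align*}
For $x\in\R^n$, and for $\vs$ with $f\in\range G(\vs)$, set
\[
S(x)=\nabla V(\Lambda(x)),\qquad X(\vs)=G(\vs)^{-1}f,\qquad
\Pi^d(\vs)=\Xi(X(\vs),\vs).
\]
As in \cite{MG}, the Moore--Penrose inverse is meant if $G(\vs)$ is singular,
and the dual feasible set is
\[
\cS_a=\{\vs\in\cV_a^*: f\in\range G(\vs)\},\qquad
\cV_a^*=\{\vs:\tau_i\ge \exp(-\alpha_i),\ \sigma_j\ge-b_j\theta_j\}.
\]
Since $M_k\succeq0$, the map $S$ takes its values in $\cV_a^*$.

The function $\Xi(x,\cdot)$ is strictly concave, and its gradient
$\Lambda(x)-\nabla V^c$ vanishes at $S(x)$. Hence
\begin{equation}\label{A}
\Xi(x,\vs)\le\Xi(x,S(x))=\Pi(x),\quad\text{with equality only for }\vs=S(x).
\end{equation}
The function $\Xi(\cdot,\vs)$ is quadratic, and its gradient vanishes at
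$X(\vs)$. Hence
\begin{equation}\label{B}
\Xi(x,\vs)=\Pi^d(\vs)+\tfrac12\big(x-X(\vs)\big)^TG(\vs)\big(x-X(\vs)\big).
\end{equation}
On the open set where $G(\vs)$ is invertible, $X$ and $\Pi^d$ are smooth. The
chain rule gives, for all $x$ and for $\vs$ in this set,
\begin{equation}\label{grad}
\nabla\Pi(x)=G(S(x))x-f,\qquad
\nabla\Pi^d(\vs)=\Lambda(X(\vs))-\nabla V^c(\vs).
\end{equation}
Accordingly, $\bvs\in\cS_a$ is called a \emph{stationary point} of $\Pi^d$ if
\begin{equation}\label{stat}
\Lambda(X(\bvs))=\nabla V^c(\bvs).
\end{equation}
This is the equation used in \cite{MG}, also when $G(\bvs)$ is singular.

\begin{thm}[Analytical Solutions]\label{one}
Let $\bvs$ be a stationary point of $\Pi^d$, and let $\bx=X(\bvs)$. Then
$S(\bx)=\bvs$, $\nabla\Pi(\bx)=0$ and $\Pi(\bx)=\Pi^d(\bvs)$.
\end{thm}

\begin{proof}
Applying $\nabla V$ to \eqref{stat} gives $S(\bx)=\bvs$. Therefore
$\nabla\Pi(\bx)=G(\bvs)\bx-f=0$ and $\Pi(\bx)=\Xi(\bx,\bvs)=\Pi^d(\bvs)$.
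\end{proof}

\section{Triality Theory}

Throughout this section $\bvs$ is a stationary point of $\Pi^d$ and
$\bx=X(\bvs)$. The theory distinguishes the two sets
\[
\cS_a^+=\{\vs\in\cS_a:G(\vs)\succeq0\},\qquad
\cS_a^-=\{\vs\in\cS_a:G(\vs)\prec0\}.
\]
Suppose that $\bvs\in\cS_a^-$. For $\vs$ near $\bvs$ and $x$ near $\bx$, both
$G(\vs)$ and $G(S(x))$ are negative definite. Taking $x=X(\vs)$ in \eqref{A}
and $\vs=S(x)$ in \eqref{B}, we obtain
\begin{equation}\label{key}
\boxed{\;\Pi^d(\vs)\le\Pi(X(\vs)),\qquad \Pi(x)\le\Pi^d(S(x)),\;}
\end{equation}
with equality at $\bvs$ and at $\bx$.

Write $H=\nabla^2\Pi(\bx)$ and $H^d=\nabla^2\Pi^d(\bvs)$. With
$F=[M_1\bx,\dots,M_r\bx]$ and $D=\Diag(\bar\tau,b)$, differentiation of
$G(\vs)X(\vs)=f$ and of $S=\nabla V\circ\Lambda$ gives the Jacobians
\[
L:=X'(\bvs)=-G(\bvs)^{-1}F\in\R^{n\times r},\qquad
Q:=S'(\bx)=DF^T\in\R^{r\times n}.
\]

\begin{lemma}\label{lem}
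Let $\bvs\in\cS_a^-$ and $\det H\ne0$.
\begin{enumerate}
\item[(a)] If $\bvs$ is a local minimizer of $\Pi^d$, then $L^THL\succ0$.
In particular, $L$ is injective and $r\le n$.
\item[(b)] If $\bx$ is a local minimizer of $\Pi$, then $Q^TH^dQ\succ0$.
In particular, $Q$ is injective and $n\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{key}, the functions $\Pi\circ X-\Pi^d$ and $\Pi^d\circ S-\Pi$ have
local minima at $\bvs$ and $\bx$, so their Hessians there are positive
semidefinite. Since $\nabla\Pi(\bx)=0$ and $\nabla\Pi^d(\bvs)=0$, the second
derivatives of $X$ and $S$ do not contribute, and we get
\[
L^THL\succeq H^d,\qquad Q^TH^dQ\succeq H .
\]
A nonsingular Hessian at a local minimizer is positive definite. So it only
remains to check that $H^d$ is nonsingular. By \eqref{grad},
\begin{equation}\label{hess}
H=G(\bvs)+FQ,\qquad H^d=F^TL-D^{-1}.
\end{equation}
If $H^dv=0$, then $QLv=v$, and so $HLv=-Fv+Fv=0$. Thus $Lv=0$ and $v=QLv=0$.
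\end{proof}

The affine subspaces in the theorem are
\[
\cX_b=\bx+\range L,\qquad \cS_b=\bvs+\range Q .
\]
A \emph{saddle point} is a stationary point that is not a local extremum.

\begin{thm}[Triality Theory]\label{main}
For a stationary point $\bvs$ of $\Pi^d$ and $\bx=G(\bvs)^{-1}f$, the following
hold.
\begin{enumerate}
\item[(i)] Let $\bvs\in\cS_a^+$. Then $\bvs$ is the unique maximizer of $\Pi^d$
over $\cS_a^+$, and $\bx$ is a global minimizer of $\Pi$. There is no other
global minimizer if $G(\bvs)$ is invertible. The same holds for singular
$G(\bvs)$, provided that the one-sided derivative of $\Pi^d$ at $\bvs$ in the
direction $\mathbf 1=(1,\dots,1)$ is zero.

\item[(ii)] Let $\bvs\in\cS_a^-$. Then $\Pi^d$ has a local maximum in $\cS_a^-$
at $\bvs$ exactly when $\Pi$ has a local maximum at $\bx$.

\item[(iii)] Let $\bvs\in\cS_a^-$ and $\det\nabla^2\Pi(\bx)\ne0$.
\begin{enumerate}
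\item[a)] For $m+p=n$, the function $\Pi^d$ has a local minimum at $\bvs$
exactly when $\Pi$ has one at $\bx$, and the two minimum values agree.

\item[b)] For $m+p<n$, if $\Pi^d$ has a local minimum at $\bvs$, then $\bx$ is
a saddle point of $\Pi$, and for some neighborhoods $\cX$ of $\bx$ and $\cS$ of
$\bvs$,
\[
\Pi(\bx)=\min_{\cX\cap\cX_b}\Pi=\min_{\cS}\Pi^d=\Pi^d(\bvs),
\qquad \dim\cX_b=m+p.
\]

\item[c)] For $m+p>n$, if $\Pi$ has a local minimum at $\bx$, then $\bvs$ is a
saddle point of $\Pi^d$, and for some neighborhoods $\cX$ of $\bx$ and $\cS$ of
$\bvs$,
\[
\Pi(\bx)=\min_{\cX}\Pi=\min_{\cS\cap\cS_b}\Pi^d=\Pi^d(\bvs),
\qquad \dim\cS_b=n.
\]
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
Recall from Theorem \ref{one} that $\Pi(\bx)=\Pi^d(\bvs)$.

(i) We begin with the usual weak duality argument (cf.\ \cite{GS} and
\cite[Proposition 2]{Z}). By \eqref{A} and \eqref{B},
\begin{equation}\label{weak}
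\Pi^d(\vs)\le\Xi(x,\vs)\le\Pi(x)\qquad(x\in\R^n,\ \vs\in\cS_a^+).
\end{equation}
So $\bvs$ and $\bx$ are both optimal. For $x=\bx$, the second inequality is
strict unless $\vs=\bvs$. For $\vs=\bvs$ with $G(\bvs)$ invertible, the first
is strict unless $x=\bx$.

For the singular case, suppose that $\bx+u$ is a global minimizer with $u\ne0$.
Equality in \eqref{weak} at $(\bx+u,\bvs)$ gives $G(\bvs)u=0$ and
$\Lambda(\bx+u)=\Lambda(\bx)$. Put $z=\bx+u/2$. The assumption on the $B_i$ and
$C_j$ gives $P:=\sum_kM_k\succ0$, so $\bvs+t\mathbf 1\in\cS_a^+$ for $t\ge0$.
Hence $\Pi^d(\bvs+t\mathbf 1)\le\Xi(z,\bvs+t\mathbf 1)$, with equality at
$t=0$. The derivative in the statement is therefore at most
$\mathbf 1^T(\Lambda(z)-\Lambda(\bx))=-\frac18u^TPu<0$, a contradiction.

(ii) If $\bx$ is a local maximizer, then \eqref{key} gives, for $\vs$ near
$\bvs$,
\[
\Pi^d(\vs)\le\Pi(X(\vs))\le\Pi(\bx)=\Pi^d(\bvs).
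\]
If $\bvs$ is a local maximizer in $\cS_a^-$, then for $x$ near $\bx$ the point
$S(x)$ lies in $\cS_a^-$ and is near $\bvs$, so
\[
\Pi(x)\le\Pi^d(S(x))\le\Pi^d(\bvs)=\Pi(\bx).
\]

(iii) If $\bvs$ is a local minimizer, then by Lemma \ref{lem}(a) the function
$v\mapsto\Pi(\bx+Lv)$ has zero gradient and positive definite Hessian at $0$.
So $\bx$ is a strict local minimizer of $\Pi$ on $\cX_b$, and $\dim\cX_b=r$.
Likewise, if $\bx$ is a local minimizer, then by Lemma \ref{lem}(b) the point
$\bvs$ is a strict local minimizer of $\Pi^d$ on $\cS_b$, and $\dim\cS_b=n$.

For $r=n$ these subspaces are the whole space, which proves a). In b), the
point $\bx$ is not a local maximizer, since it is a strict local minimizer on
$\cX_b$. It is not a local minimizer either, since Lemma \ref{lem}(b) would
give $n\le r$. In c), the point $\bvs$ is not a local maximizer, since it is a
strict local minimizer on $\cS_b$. It is not a local minimizer either, since
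Lemma \ref{lem}(a) would give $r\le n$.
\end{proof}

The remarks below are not used in the proof. They compare Theorem \ref{main}
with the statement in \cite{MG}.

\begin{remark}
The subspaces are the same as in \cite{MG}. There the directions of $\cX_b$ are
the first $r$ columns $t_1,\dots,t_r$ of an invertible matrix $T$ with
\[
T^TG(\bvs)T=-\Diag(\lambda_1,\dots,\lambda_n),\qquad
T^TFDF^TT=\Diag(a_1,\dots,a_r,0,\dots,0),
\]
where $\lambda_k,a_k>0$. These equations give $LQt_k=(a_k/\lambda_k)t_k$ for
$k\le r$. So the $t_k$ lie in $\range L$, and they span it because there are
$r$ of them. The analogous construction of $\cS_b$ gives a basis of $\range Q$
in the same way.
\end{remark}

\begin{remark}
In (iii), as in \cite{MG}, dual minima are taken over full neighborhoods of
$\bvs$. Nothing changes if they are taken relative to $\cS_a^-$. Indeed, if
$\bvs=S(\bx)$ is on the boundary of $\cV_a^*$, then $\bx^TM_k\bx=0$ for some
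$k$, and so $M_k\bx=0$. A small increase of $\bvs_k$ then leaves $X$ equal to
$\bx$, and strictly decreases $\Pi^d$ by \eqref{A}. Thus $\bvs$ is a local
minimizer in neither sense. Moreover the $k$th row of $Q$ vanishes for every
such $k$, so $\cS_b$ lies in $\cS_a^-$ near $\bvs$.
\end{remark}

\begin{remark}
In \cite{MG} the hypothesis $\det H\ne0$ is imposed throughout. We did not use
it in (i) or (ii), and it can be dropped from (iii)\,a) as well
(cf.\ the statement of \cite[Theorem 2]{JG}). Let $r=n$. If $F$ is singular,
then by \eqref{hess} the form $H$ is negative on $\ker F^T\setminus\{0\}$ and
$H^d$ is negative on $\ker F\setminus\{0\}$, so neither point is a local
minimizer. If $F$ is invertible, then $X$ and $S$ are local diffeomorphisms at
$\bvs$ and $\bx$, and \eqref{key} carries a local minimum of either function to
the other.
\end{remark}

\section{Numerical Examples}

Both examples have $m=p=1$, $b_1=1$ and $\bvs=(1,0)$, and all values are exact.

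\subsection{A primal minimizer with a dual saddle point in $\cS_a^-$}

Take $n=1$, $B_1=C_1=1$, $A=-2$, $f=-1$ and $\alpha_1=\theta_1=\frac12$. Then
\begin{align*}
\Pi(x)&=\exp\big(\tfrac12(x^2-1)\big)+\tfrac18(x^2-1)^2-x^2+x,\\
\Pi^d(\tau,\sigma)&=\frac1{2(2-\tau-\sigma)}-\tau\ln\tau
+\tfrac12(\tau-\sigma-\sigma^2).
\end{align*}
The point $\bvs$ is stationary, with $G(\bvs)=-1$, $\bx=1$ and
\[
H=1,\qquad H^d=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
Q=\begin{bmatrix}1\\1\end{bmatrix},\qquad Q^TH^dQ=2\ge H .
\]
So $\bx$ is a local minimizer, while $\bvs$ is a saddle point that minimizes
$\Pi^d$ locally on the line $\cS_b=\{(1+t,t):t\in\R\}$.

\subsection{A singular point of $\cS_a^+$}

Take $n=2$, $\alpha_1=\theta_1=a\ge\frac12$ and
\[
A=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad
B_1=C_1=M=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad
f=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Then $G(\bvs)=\Diag(1,0)$, $\bvs\in\cS_a^+$ and $\bx=X(\bvs)=(1,0)$. With
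$w=\frac12x^TMx-a$,
\[
\Pi(x)=(\exp w-1-w)+\tfrac12w^2+\tfrac12(x_1-1)^2+\tfrac12-a .
\]
The global minimizers are thus the solutions of $w=0$, $x_1=1$, namely
$(1,1\pm\sqrt{2a-1})$.

For $a=1$, equation \eqref{stat} holds, and
\[
\nabla^2\Pi(\bx)=\begin{bmatrix}9&-4\\-4&2\end{bmatrix}
\]
is nonsingular. Yet $(1,0)$ and $(1,2)$ are both global minimizers. So the
proviso in Theorem \ref{main}(i) cannot be omitted, even under the
nondegeneracy hypothesis of \cite{MG}.

Nor can one simply replace \eqref{stat} by the vanishing of the actual
gradient. Near $\bvs$, including the singular line $\tau+\sigma=1$,
\[
\Pi^d(\tau,\sigma)=-\frac1{2(\tau+\sigma)}-\tau\ln\tau+\tau-\tfrac12\sigma^2
-a(\tau+\sigma).
\]
For $a=\frac12$ its gradient vanishes at $\bvs$, and
$\nabla^2\Pi(\bx)\succeq G(S(\bx))=\Diag(1,0)+(\sqrt e-\frac12)M\succ0$. But
the only global minimizer is $(1,1)\ne\bx$. Thus the two meanings of
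stationarity differ at singular points. Neither alone implies statement (i) of
\cite{MG}, and by Theorem \ref{main} the two together do.

\section{Future Research}

The argument suggests two questions.
\begin{itemize}
\item Let $\bvs\in\cS_a^-$ be a degenerate local minimizer. By \eqref{key},
$\bx$ still minimizes $\Pi$ on the curved set $X(\cS)$ for a small neighborhood
$\cS$ of $\bvs$. Under which conditions weaker than $\det H\ne0$ can this set
be replaced by its tangent space $\cX_b$?
\item In the last example the Moore--Penrose inverse selects the wrong solution
of $G(\bvs)x=f$. Which selection is best suited to computation near singular
points?
\end{itemize}

\end{document}
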